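# Dimension-Free Competitive Similarity Caching

Claude

*Autonomous unpublished manuscript*

***Abstract*—A similarity cache can answer a request with any stored object whose embedding is close enough. We study such caches in Euclidean space, for arbitrary catalogs and arbitrary request sequences fixed in advance. An online cache with $K$ slots and hit radius $c$ is compared with an offline cache with $k$ slots and hit radius 1, which pays for its misses and insertions. We ask for competitive ratios independent of the dimension and of the catalog. Policies that only insert the object closest to a request can achieve one for $c>\sqrt5$, but not for $c<\sqrt5$. Policies that move virtual objects by gradient steps achieve one for every $c>1$. If the online cache pays only for misses and $K/k$ exceeds a constant, the optimal randomized ratio is $\Theta(\log K/\log(K/k))$ for $1<c<\sqrt3$ and is constant for $c>\sqrt3$. If it also pays for insertions, the threshold is still $\sqrt3$: for $1<c<\sqrt3$ the ratio is $\Omega(\log k/\log\log k)$ for every $K$, and $O(\log^2k)$ with $O(k\log k)$ slots. When every request is itself a catalog object, both thresholds become $\sqrt2$. All constants depend only on $c$.**

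## I. INTRODUCTION

Retrieval and recommendation systems represent requests and objects as vectors, often with hundreds of coordinates. A similarity cache [2], [3] stores a few objects and contacts the server only when none of them is close to the request. A well-placed object can serve many different requests, even if it is the best answer to none of them.

GRADES [1] looks for such positions by moving *virtual* objects along the gradient of the service cost. For i.i.d. requests and a smooth expected cost, its virtual state approaches the critical points of that cost. This does not compare it with the best cache, and does not cover changing demand. Moreover, its physical cache is *reactive*: it only inserts the catalog object closest to a request.

This paper asks what gradient steps can guarantee on arbitrary requests, and whether reactive policies can do as well. We use the threshold model, where a request is either a hit or a miss. As in [4], the online cache may have more slots and a hit radius larger by a factor $c$. We require guarantees that do not deteriorate with the dimension, the catalog size or the number of requests. Table I summarizes the answer.

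TABLE I: Optimal competitive ratios. In the first two columns $K$ is a sufficiently large constant multiple of $k$.

| Radius | Reactive policies | All policies, misses | All policies, misses and insertions |
|---|---|---|---|
| $c=1$ | $\infty$ | $\infty$ | $\infty$ |
| $1<c<\sqrt3$ | $\infty$ | $\Theta(\log k)$ | $\Omega(\frac{\log k}{\log\log k})$ for any $K$; $O(\log^2k)$ with $O(k\log k)$ slots |
| $\sqrt3<c<\sqrt5$ | $\infty$ | $O(1)$ | $O(1)$ with $O(k)$ slots |
| $c>\sqrt5$ | $O(1)$ | $O(1)$ | $O(1)$ with $O(k)$ slots |

Thus an arbitrarily small slack in the radius removes all dependence on the dimension and the catalog, provided the cache may retrieve objects that are not the closest answer to any request. Below $\sqrt3$ the price is logarithmic in $k$. We prove it unavoidable using a catalog built from an error-correcting code.

We review earlier work in Sect. II and state the model and the main theorem in Sect. III. Sect. IV presents the policies and Sect. V the lower bounds. The longer proofs are in the appendices.

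## II. RELATED WORK

Comparing an online cache with a smaller offline one goes back to Sleator and Tarjan [8]. Chierichetti, Kumar and Vassilvitskii [4] introduced competitive analysis for the threshold model. They showed that extra radius or memory is needed, and gave bounds for general, doubling and Euclidean metrics. Neglia, Garetto and Leonardi [5] relate similarity caching to the $k$-server problem with excursions. AÇAI [6] asymptotically obtains a fraction $1-1/e$ of the gain of the best static cache, using a state vector as large as the catalog. Atalar et al. [7] learn a cache for stochastic requests in a continuous space.

Without evictions, the problem is one of online covering. The known ratios for covering with unit balls are exponential in the dimension [9], [10], and those for online set cover grow with the number of sets [11]. To our knowledge, no ratio that is polylogarithmic in $k$ and independent of both dimension and catalog was known for $c$ close to 1.

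Our policies use several classical ideas. Lemma IV.1 combines the perceptron argument [13] with Maurey's sparsification [14]. Guessing the cluster of each informative point is the core-set method of Bădoiu, Har-Peled and Indyk [12], and weighting such guesses follows [15], [16]. Sect. IV-C uses the reweighting technique of Clarkson [17] and of Brönnimann and Goodrich [18]. The upper bound for $c>\sqrt2$, when requests are catalog objects, is essentially Rankin's packing bound [19].

Our lower bound uses random local parity checks, as in Gallager's codes [20]. Squared distances 1 and 3 also arise in hardness results for Euclidean clustering [21]. A factor $\log k$ appears in recent lower bounds for estimating the optimal $k$-means cost in high dimension [22].

## III. PROBLEM DEFINITION

The catalog is a nonempty compact set $\mathcal Z\subset\mathbb R^d$, with the Euclidean norm $|\cdot|$. We write $\rho(x)$ for a catalog object closest to $x$, and $\mathcal B(x,r)$ for a closed ball. The requests $x_1,\dots,x_T$ are fixed in advance and revealed one at a time. We assume that each is within distance 1 of $\mathcal Z$, since any other request is a miss for every offline cache. Requests are *internal* if they all belong to $\mathcal Z$.

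An *offline schedule* is a sequence of sets $\mathcal S_t^*\subset\mathcal Z$ of size at most $k$, with $\mathcal S^*_0=\emptyset$. Its numbers of misses and insertions are

$$\mathrm{Miss}^*=\#\{t:\operatorname{dist}(x_t,\mathcal S^*_t)>1\},\qquad \mathrm{Ins}^*=\sum_t|\mathcal S^*_t\setminus\mathcal S^*_{t-1}|.$$

Let $\mathrm{OPT}$ be the minimum of $\mathrm{Miss}^*+\mathrm{Ins}^*$ over all schedules.

An *online policy* starts empty. Before seeing $x_t$, it holds a set $\mathcal S_t\subset\mathcal Z$ of at most $K\ge k$ objects. It may serve $x_t$ locally if $\operatorname{dist}(x_t,\mathcal S_t)\le c$. Every request not served locally is forwarded to the server and counts as a miss. After a miss, and only then, the policy may replace any number of objects. We denote its totals by $\mathrm{Miss}$ and $\mathrm{Ins}$.

A policy may consult the embeddings of the catalog and keep metadata, neither of which occupies slots. It is *reactive* if the only object it may insert after $x_t$ is $\rho(x_t)$.

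Let $R_{\rm miss}(c,k,K)$ be the infimum of the numbers $R$ with the following property. For every dimension and catalog, some randomized policy satisfies

$$\mathbb E[\mathrm{Miss}]\le R\cdot\mathrm{OPT}+b$$

on every request sequence, with $b$ independent of the sequence. Define $R_{\rm tot}$ in the same way with $\mathrm{Miss}+\mathrm{Ins}$. For $K>k$, put

$$\Psi(k,K)=\frac{\ln K}{\ln(K/k)}.$$

**Theorem III.1.** *Let $(c_A,c_R)=(\sqrt3,\sqrt5)$ for general requests and $(c_A,c_R)=(\sqrt2,\sqrt2)$ for internal requests. For each $c>1$ there is a constant $A_c\ge2$ for which the following hold.*

1. *If $1<c<c_A$ and $K\ge A_ck$, then $R_{\rm miss}=\Theta_c(\Psi(k,K))$.*
2. *If $1<c<c_A$, then, as $k\to\infty$, $R_{\rm tot}=\Omega_c(\log k/\log\log k)$ for every $K$, and $R_{\rm tot}=O_c(\log^2k)$ for $K\ge A_ck\log k$.*
3. *If $c>c_A$ and $K\ge A_ck$, then $R_{\rm tot}=O_c(1)$. For $c>c_R$ a reactive policy achieves this.*
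4. *If $1\le c<c_R$, reactive policies have no finite ratio, for any $K$. If $c=1$, then $R_{\rm miss}=\infty$ for any $K$. Both statements hold already for $k=1$.*

The upper bounds are Theorems IV.2, IV.4 and IV.5. The lower bounds are Proposition V.1 and Theorem V.3.

We will use two simple facts.

**(F1)** If a schedule pays at most $k$ during an interval, the requests of that interval are within distance 1 of a set of at most $2k$ catalog objects. Take its initial objects, its insertions, and $\rho(x)$ for each of its misses $x$.

**(F2)** (Maurey [14].) If a set $E$ lies in a ball of radius $r$ and $u\in\operatorname{conv}E$, then some $L$ points of $E$, possibly repeated, have mean within $r/\sqrt L$ of $u$. Indeed, $L$ independent samples with expectation $u$ have mean squared error at most $r^2/L$.

## IV. GRADIENT-BASED POLICIES

### A. Following One Object

Suppose first that all requests are within distance 1 of one unknown catalog object. A virtual object may be far from the whole catalog, a difficulty observed in [1]. We therefore keep it in a convex hull of catalog objects, and represent it physically by a short list.

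Fix $c>1$ and set

$$\epsilon=\min(1,c^2-1),\qquad \eta=\epsilon/34,\qquad L=\lceil136/\epsilon^2\rceil,\qquad M=1+\lceil544/\epsilon^2\rceil.$$

Given a sequence of requests $\sigma=(x_1,\dots,x_n)$, place the origin at $x_1$. Write $\hat z=(z,|z|^2)$ and $g(x)=(-2x,1)$, so that

$$|x-z|^2=|x|^2+g(x)\cdot\hat z. \tag{1}$$

Let $Q=\operatorname{conv}\{\hat z:z\in\mathcal Z\cap\mathcal B(0,1)\}$, and let $\Pi_Q$ be the projection onto $Q$. Choose $u_1\in Q$ and perform the gradient steps

$$u_i=\Pi_Q\big(u_{i-1}-\eta\,g(x_i)\big),\qquad i=2,\dots,n. \tag{2}$$

By (F2), there is a list $\Lambda(\sigma)$ of $L$ catalog objects $z$ whose vectors $\hat z$ have mean within $\sqrt{2/L}$ of $u_n$. All choices follow fixed rules. The empty sequence has an empty list. We say that $\sigma$ *covers* $x$ if $\operatorname{dist}(x,\Lambda(\sigma))\le c$.

**Lemma IV.1.** *Suppose that $x_1,\dots,x_n$ are within distance 1 of some $z^*\in\mathcal Z$, and that no $x_i$ is covered by $(x_1,\dots,x_{i-1})$. Then $n\le M$.*

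*Proof.* We have $\hat z^*\in Q$, $|x_i|\le2$ and $|g(x_i)|^2\le17$. For $i\ge2$, averaging (1) over the previous list gives

$$|x_i|^2+g(x_i)\cdot u_{i-1}\ge1+\epsilon-\sqrt{34/L}\ge1+\epsilon/2.$$

Since $|x_i-z^*|\le1$, it follows that $g(x_i)\cdot(u_{i-1}-\hat z^*)\ge\epsilon/2$. Projection does not increase the distance to $\hat z^*$. Each step therefore decreases the squared distance to $\hat z^*$ by at least $\eta\epsilon-17\eta^2=\epsilon^2/68$. Initially it is at most 8. ∎

We call a sequence of at most $M$ requests a *particle*.

### B. Following $k$ Objects

With several objects, we do not know which particle should take the gradient step. Our first policy keeps every possibility, with a weight.

Fix $0<\delta\le1$ and put

$$\beta=\delta/5,\quad\kappa=2k,\quad B=\lfloor K/(\kappa L)\rfloor,\quad\theta=\frac1{B+1},\quad\Gamma=\frac{\kappa M}{\beta}\ln\frac\kappa\theta .$$

A *node* is a weighted $\kappa$-tuple of particles. It covers a request if one of its particles does. The virtual cache is a collection of nodes. The physical cache holds the lists of $B$ *drawn* nodes, at most $K$ objects in total.

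The policy runs in phases. A phase starts with one node of weight 1 whose particles are empty, and all $B$ draws equal this node. A request $x$ is processed as follows.

1. Remove every node that does not cover $x$. Replace a removed node of weight $w$ by these children:
   - an unchanged copy, of weight $\theta w$;
   - for each of its particles of length less than $M$, the node obtained by appending $x$ to that particle, of weight $\theta w/\kappa$.
2. If the total weight is below $e^{-\Gamma}$, forward $x$ and start a new phase.
3. Otherwise, if all drawn nodes have been removed, forward $x$ and *redraw*: sample $B$ nodes independently in proportion to their weights, and load their lists.
4. Otherwise a drawn node covers $x$, and $x$ is served locally.

**Theorem IV.2.** *For $c>1$ and $0<\delta\le1$ there is $A=A(c,\delta)$ such that, if $K\ge Ak$, this policy satisfies*

$$\mathbb E[\mathrm{Miss}]\le(1+\delta)\,\mathrm{Miss}^*+A\,\Psi(k,K)\,(\mathrm{Ins}^*+k)$$

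*for every catalog, request sequence and offline schedule.*

The proof is in App. A. The logarithmic factor does not multiply the offline misses. In particular, with the extra slots and radius, the expected long-run miss ratio is within a factor $1+\delta$ of that of the globally best static cache.

The guarantee extends to graded costs that vanish at short range. Let $h$ be nondecreasing, with values in $[0,1]$, $h(1)=0$ and $h(\Delta)=1$. A schedule now has service cost $D^*=\sum_th(\operatorname{dist}(x_t,\mathcal S_t^*))$. The policy pays $h(\operatorname{dist}(x_t,\mathcal S_t)/c)$ for a local answer and 1 for a forwarded request.

**Corollary IV.3.** *Let $J=1+\lceil2\ln\Delta/\ln c\rceil$, $A=A(\sqrt c,\delta)$ and $K\ge Ak$. Some policy with $JK$ slots has expected cost at most $2(1+\delta)D^*+2AJ\,\Psi(k,K)(\mathrm{Ins}^*+k)$.*

*Proof.* Run $J$ copies of the policy. Copy $j=0,\dots,J-1$ has offline radius $r_j=c^{j/2}$ and online radius $\sqrt c\,r_j$. For each request, draw $\xi$ uniformly in $(0,1)$ and let $r=\sup\{s:h(s)<\xi\}$. Assign the request to the first copy with $r_j\ge r$, and forward it when that copy misses. If no catalog object is within $r_j$, count a miss for both that copy and the schedule, and make no update.

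An offline miss at radius $r_j$ implies $\xi\le h(\operatorname{dist}(x_t,\mathcal S^*_t))$. The expected number of such misses is thus at most $D^*$.

Conversely, $\xi\le h(\operatorname{dist}(x_t,\mathcal S_t)/c)$ implies $\operatorname{dist}(x_t,\mathcal S_t)\ge cr>\sqrt c\,r_j$, so the assigned copy misses. As $\xi$ is independent of $\mathcal S_t$, the expected cost is at most twice the expected number of misses. Condition on all the draws $\xi$ and apply Theorem IV.2 to each copy. ∎

### C. Reducing Computation and Server Load

The previous policy keeps exponentially many nodes and may reload the whole cache on a miss. We avoid both by weighting single particles, at the price of a logarithmic factor in the cache size.

We may assume $c\le2$. Define lists and covering with the smaller radius $c'=(1+c)/2$. Fix $B\ge55$, and let $\kappa=2k$ and

$$n=\lfloor2\kappa M\ln(B\kappa)/\ln B\rfloor+1.$$

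A phase starts with the empty particle, of weight 1. A request $x$ triggers an *update* if the particles covering it carry less than a fraction $1/(B\kappa)$ of the total weight. The request is then forwarded, and:

- every particle covering $x$ has its weight multiplied by $B$;
- every other particle $\sigma$ of length less than $M$ remains, and creates the particle $(\sigma,x)$ with $1/\kappa$ times its own weight.

A phase ends after $n$ updates. The physical cache holds the lists of a sample of particles, chosen so that every request that does not trigger an update is a hit. App. B describes the sample and proves the next result.

**Theorem IV.4.** *For every $c>1$ and $B\ge55$, this policy uses $K=O_c(Bk\ln(Bk))$ slots and always satisfies*

$$\mathrm{Miss}\le O_c\!\left(\frac{\ln(Bk)}{\ln B}\right)(\mathrm{OPT}+k).$$

*It inserts $O_c(B\ln(Bk))$ objects per miss in expectation. It consults the catalog only on misses, to compute $K^{O_c(1)}$ lists, and otherwise uses $d\,K^{O_c(1)}$ arithmetic operations per request.*

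Taking $B=55$ gives the upper bound in part 2 of Theorem III.1.

### D. Large Radius

For a large radius no weights are needed. On a miss at $x$, insert one of the following lists.

- (a) The object $x$ itself, if requests are internal.
- (b) The object $\rho(x)$.
- (c) A list of $L'$ objects of $\mathcal Z\cap\mathcal B(x,1)$ whose mean is within $1/\sqrt{L'}$ of the projection of $x$ onto $\operatorname{conv}(\mathcal Z\cap\mathcal B(x,1))$. It exists by (F2).

Empty the cache after a fixed number of misses. Rules (a) and (b) are reactive.

**Theorem IV.5.** *With suitable parameters, rules (a), (b) and (c) use $O_c(k)$ slots and satisfy $\mathrm{Miss}+\mathrm{Ins}=O_c(\mathrm{OPT}+k)$ for $c>\sqrt2$, $c>\sqrt5$ and $c>\sqrt3$, respectively.*

The proof is in App. C.

## V. LOWER BOUNDS

### A. Reactive Policies and Equal Radii

Throughout, vectors $e$ with different indices are orthonormal.

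**Proposition V.1.** *Part 4 of Theorem III.1 holds.*

*Proof.* For reactive policies, choose $a\in[1,2)$ with $1+a^2>c^2$. In the internal case take $a=1$. Let $\mathcal Z=\{0,ae_1,\dots,ae_{2K}\}$, and draw requests independently and uniformly from $e_1,\dots,e_{2K}$. Storing the origin gives $\mathrm{OPT}\le1$. A reactive policy holds only objects $\rho(e_i)=ae_i$, each of which serves only $e_i$. Every request is therefore a miss with probability at least $1/2$.

For $c=1$, let $N=(2K)^t$ and $z_j=e_j/2$ for $j\le N$. For each nonempty $E\subset\{1,\dots,N\}$, put

$$x_E=\frac1{|E|}\sum_{j\in E}z_j+\sqrt{\frac34+\frac1{4|E|}}\;e_E.$$

The catalog consists of all these points. The objects within distance 1 of $x_E$ are exactly $x_E$ and the $z_j$ with $j\in E$.

Start from $E_0=\{1,\dots,N\}$ and request $x_{E_1},\dots,x_{E_t}$, where $E_i$ is a uniform subset of $E_{i-1}$ of size $|E_{i-1}|/(2K)$. Any cached object serves the next request with probability at most $1/(2K)$. The block thus causes at least $t/2$ misses in expectation, while one object serves all of it. Repeating independent blocks gives $R_{\rm miss}\ge t/2$ for every $t$. ∎

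### B. The Logarithmic Lower Bound

We need a catalog in which every request has many possible answers and two requests have at most one answer in common. All other objects must be almost $\sqrt3$ times farther away.

**Lemma V.2.** *For every $\zeta\in(0,1)$ there is $a>0$ such that, for all large $K$, the following exist: a set $V$ of at most $K$ points in a Euclidean space, at least $\log_2K$ partitions of $V$ into classes of a common size $f\ge K^a$, and a point $x_C$ for each class $C$. They satisfy:*

1. *Classes from different partitions share at most one point.*
2. *$|v-x_C|=1$ for $v\in C$, and $|v-x_C|^2\ge3-2\zeta$ for $v\in V\setminus C$.*
3. *$|x_C-x_{C'}|^2\ge2-2\zeta$ for distinct classes $C,C'$.*

The construction is in App. D. The adversary picks $k$ random objects and requests their classes one partition at a time, shuffling the order in each round. Two requests would identify an object, but the policy cannot tell which requests belong together. App. E shows that the requests stay unpredictable for logarithmically many rounds.

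**Theorem V.3.** *Let $1<c<\sqrt3$, or $1<c<\sqrt2$ for internal requests. Then $R_{\rm miss}=\Omega_c(\Psi(k,K))$ for all $K\ge2k$. Moreover, $R_{\rm tot}=\Omega_c(\log k/\log\log k)$ as $k\to\infty$, uniformly in $K$.*

The instances for the bound on $R_{\rm miss}$, and for reactive policies, have $K^{O(1)}$ points and constant relative gaps between the relevant distances. The Johnson–Lindenstrauss lemma [23] embeds any $N$ points in dimension $O(\gamma^{-2}\log N)$ with distortion $1+\gamma$. These two bounds therefore hold already in dimension $O_c(\log K)$. In particular, for $c<c_R$ a competitive reactive policy needs a number of slots exponential in $d$.

## VI. CONCLUSIONS

In Euclidean space, any slack in the hit radius permits similarity caching with guarantees independent of the dimension and the catalog. Gradient steps on virtual objects provide such guarantees at radii where no reactive policy can. Once $K/k$ exceeds a constant, we have determined the optimal ratio for misses up to constant factors, on both sides of the threshold.

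Some questions remain. When insertions are charged, there is a gap between $\log k/\log\log k$ and $\log^2k$. We have not settled the threshold values of $c$ themselves. Our constants are large, the policy of Theorem IV.2 takes exponential time, and the exponent in Theorem IV.4 grows as $c\to1$. The results describe what is achievable, and practical policies with these guarantees are still to be found.

## APPENDIX A
## PROOF OF THEOREM IV.2

Take $A\ge\max(4L^2,\,9^{1/\beta},\,12M/\beta)$. Then $B+1\ge\sqrt{K/k}\ge3^{1/\beta}$. Put $\ell=\ln(B+1)$ and

$$G=\frac\Gamma\ell=\frac{\kappa M}\beta\Big(1+\frac{\ln\kappa}\ell\Big).$$

We have $3\theta\le e^{-(1-\beta)\ell}\le1/2$, $G\ge3/\beta$ and $2G/k\le A\Psi(k,K)$. The nodes, weights and phase boundaries depend only on the requests.

*Misses in a phase.* Let $W_0=1$. Let $W_i$ be the total weight at the $i$-th redraw of the phase, or 0 if there is no such redraw.

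Condition on the past just before a set of draws is made. Every current node has a fixed removal time, possibly infinite. The next redraw, if it occurs, happens at the latest removal time of the $B$ drawn nodes.

The fraction of current weight surviving that time equals the probability that one further independent draw is removed strictly later than all $B$. By symmetry, its expectation is at most $1/(B+1)=\theta$. The descendants of a removed node carry at most $2\theta$ times its weight. Hence $\mathbb E W_{i+1}\le3\theta\,\mathbb EW_i$.

Whenever the $i$-th redraw occurs, $W_i\ge e^{-\Gamma}$. It therefore occurs with probability at most $\min(1,e^{\Gamma-i(1-\beta)\ell})$. Summing over $i$ and adding the request that ends the phase, the expected number of misses is at most

$$\frac G{1-\beta}+3\le\Big(\frac1{1-\beta}+\beta\Big)G\le(1+\delta)(1-\beta)G\le2G. \tag{3}$$

*Offline cost of a completed phase.* Suppose the schedule makes at most $k$ insertions and has $m$ misses in the phase. It uses at most $\kappa$ distinct objects, which we number $z_1,z_2,\dots$

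Follow one line of descent from the initial node. When a request $x$ removes the current node, pass to the unchanged copy if the schedule misses $x$. Otherwise some $z_j$ is within distance 1 of $x$, and we pass to the child that appends $x$ to particle $j$. The extended particle satisfies the hypotheses of Lemma IV.1, so its length is at most $M$ and this child exists.

The final node has weight at least

$$\theta^m(\theta/\kappa)^{\kappa M}=e^{-m\ell-\beta\Gamma}.$$

Since the phase has ended, this is less than $e^{-\Gamma}$, and so $m>(1-\beta)G$.

By (3), such a phase has at most $(1+\delta)m$ expected misses. There are at most $\mathrm{Ins}^*/k$ other completed phases and at most one unfinished phase. Each has at most $2G$ expected misses. Summing proves the theorem. ∎

## APPENDIX B
## PROOF OF THEOREM IV.4

*Number of updates.* An update multiplies the total weight by at most $1+2/\kappa$. At the end of a completed phase the total is thus at most $e^{2n/\kappa}$.

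Suppose the optimal schedule pays at most $k$ in that phase. By (F1), one catalog object is within distance 1 of at least $n/\kappa$ of the requests that triggered updates. Follow a particle through these requests, starting from the empty one. If it covers the request, its weight is multiplied by $B$. Otherwise pass to its extension, which by Lemma IV.1 exists and is needed at most $M$ times. Weights never decrease, so

$$B^{n/\kappa-M}\kappa^{-M}\le e^{2n/\kappa}.$$

As $\ln B\ge4$, this gives $n\le2\kappa M\ln(B\kappa)/\ln B$, a contradiction. There are consequently at most $n(\mathrm{OPT}/k+1)$ updates in total.

*A finite family of tests.* A phase has at most $(n+1)^M$ particles. Let $P$ be the union of their current lists. We construct a family $\mathcal F$ of subsets of $P$ such that every $x$ within distance $c'$ of $P$ has some $F\in\mathcal F$ with

$$P\cap\mathcal B(x,c')\subset F\subset\mathcal B(x,c). \tag{4}$$

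We use the perceptron theorem [13]. Suppose labelled vectors of norm at most $R$ satisfy $y_i\,a\cdot v_i\ge\gamma$, with $y_i=\pm1$. Then some sum $w$ of at most $R^2|a|^2/\gamma^2$ of the vectors $y_iv_i$, with repetitions, satisfies $y_i\,w\cdot v_i>0$ for all $i$.

Place the origin at a point $p_0\in P\cap\mathcal B(x,c')$. The set $P_0=P\cap\mathcal B(0,4)$ contains $P\cap\mathcal B(x,c')$. For $p\in P_0$, the vector $\tilde p=(p,|p|^2,1)$ has $|\tilde p|^2\le273$. Put

$$a=\Big(2x,\,-1,\,\frac{c^2+c'^2}2-|x|^2\Big).$$

Then $|a|^2\le33$ and $a\cdot\tilde p=(c^2+c'^2)/2-|x-p|^2$.

Label $p\in P_0$ positive if $|x-p|\le c'$ and negative if $|x-p|>c$. The theorem applies with $\gamma=(c^2-c'^2)/2$. It gives a signed sum $w$ of $O_c(1)$ vectors $\tilde p$ for which $F=\{p\in P_0:w\cdot\tilde p>0\}$ satisfies (4).

Let $\mathcal F$ contain the sets obtained from all choices of $p_0$ and all such signed sums. It can be enumerated, and $|\mathcal F|\le(2|P|+1)^{O_c(1)}\le(B\kappa)^D$ for some $D=D(c)$.

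*The physical cache.* Call $F\in\mathcal F$ *heavy* if the particles whose lists meet $F$ carry at least a fraction $1/(B\kappa)$ of the weight. Call a collection of particles *valid* if their lists together meet every heavy set. By (4), a valid collection serves every request that does not trigger an update.

Let $s=\lceil(D+1)B\kappa\ln(B\kappa)\rceil$. A sample of $s$ independent particles, drawn in proportion to their weights, is invalid with probability at most

$$|\mathcal F|e^{-s/(B\kappa)}\le1/(B\kappa).$$

A valid collection of at most $s$ particles can also be found greedily, because some particle always meets at least a fraction $1/(B\kappa)$ of the remaining heavy sets.

The policy maintains such a random sample and tests it after each update. It stores the sample's lists if the sample is valid, and those of the greedy collection otherwise. Thus $K=Ls$ slots suffice, and the misses are exactly the updates.

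*Insertions.* Suppose an update raises the total weight from $W$ to $W'$. Replace each member of the sample independently, with probability $1-W/W'\le2/\kappa$, by a particle drawn in proportion to the weight just added. Weights only increase and do not depend on the sample, so the members remain independent with the correct law.

The greedy collection is in use before or after a given update with probability at most $2/(B\kappa)$. The expected number of insertions per update is therefore at most

$$Ls\Big(\frac2\kappa+\frac2{B\kappa}\Big)=O_c(B\ln(Bk)).$$

Starting a new phase only empties the cache. Finally, there are $K^{O_c(1)}$ particles and tests, which gives the stated running time. ∎

## APPENDIX C
## PROOF OF THEOREM IV.5

**Lemma C.1.** *Let $a\ge0$, $0\le b\le2$ and $c^2>a+2b$, and put $H=\lceil144/(c^2-a-2b)^2\rceil$. Suppose $x_1,\dots,x_n$ lie within distance 1 of $z^*$. For each $i$, let $\Lambda_i$ be a nonempty list in $\mathcal B(x_i,\sqrt a)$ whose mean $\mu_i$ is within distance $b$ of $z^*$. If $\operatorname{dist}(x_j,\Lambda_i)>c$ for all $i<j$, then $n<2^H$.*

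*Proof.* Suppose $n=2^H$, and place the origin at $z^*$. Let $\phi_i=(x_i,|x_i|^2)$, so that $|\phi_i|^2\le2$. Bars denote averages over sets of indices.

Choose a uniform index by $H$ successive halvings of $\{1,\dots,n\}$. The conditional means of $\phi$ form a martingale, whose expected squared increments sum to at most 2. Each increment is, up to sign, half the difference between the means of the two halves. Some interval therefore has a first half $I$ and a second half $J$ with $|\bar\phi_I-\bar\phi_J|^2\le8/H$.

Let $D(I,J)$ be the average of $|x_j-z|^2$ over $j\in J$, $i\in I$ and $z\in\Lambda_i$. By hypothesis, $D(I,J)>c^2$. Expanding the squares gives

$$D(I,J)-D(I,I)=(-2\bar\mu_I,1)\cdot(\bar\phi_J-\bar\phi_I)\le\sqrt{17}\sqrt{8/H}<12/\sqrt H.$$

By the Cauchy–Schwarz inequality,

$$D(I,I)=\operatorname*{avg}_{i\in I,\ z\in\Lambda_i}|x_i-z|^2+2\operatorname*{avg}_{i\in I}\,(x_i-\bar x_I)\cdot\mu_i\le a+2b.$$

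Hence $c^2<a+2b+12/\sqrt H\le c^2$, a contradiction. ∎

Rule (a) satisfies the conditions on the lists with $(a,b)=(0,1)$, and rule (b) with $(a,b)=(1,2)$.

For rule (c), any $z^*\in\mathcal Z\cap\mathcal B(x,1)$ belongs to the convex hull onto which $x$ is projected. The projection is thus within distance 1 of $z^*$, and we may take $(a,b)=(1,1+1/\sqrt{L'})$. If $c^2>3$, then $c^2>a+2b$ for a large enough constant $L'$.

Empty the cache after every $2^{H+1}k$ misses. If the optimal schedule paid at most $k$ in a completed phase, (F1) would give $2^H$ missed requests within distance 1 of one catalog object. This contradicts the lemma. Therefore $\mathrm{Miss}\le2^{H+1}(\mathrm{OPT}+k)$. Each miss inserts $O_c(1)$ objects, which bounds both the insertions and the number of slots. ∎

## APPENDIX D
## PROOF OF LEMMA V.2

*The geometry.* Fix a prime $p\ge7$ with $5/p\le\zeta$, and let $m$ be large. The space $\mathbb F_p^m$ has $n$ affine lines, where $p^{2m-2}\le n\le p^{2m-1}$.

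A *type* is a linear subspace $W$ of codimension 7. There are between $p^{7(m-7)}$ and $p^{7m}$ types. Let $T_W$ be the set of lines contained in $W$, and put

$$w=|W|=p^{m-7},\qquad\tau=|T_W|=\frac{w(w-1)}{p(p-1)},\qquad r=\frac w{p^2}.$$

Distinct types share at most $w/p$ points, so

$$|T_W\cap T_{W'}|\le\tau/p^2. \tag{5}$$

*The code.* Let $q=4^n$, and consider vectors $v\in\mathbb F_q^n$ with one coordinate per line. At each point of $\mathbb F_p^m$, impose $r$ homogeneous linear equations on the coordinates of the lines through that point. All coefficients are independent and uniform in $\mathbb F_q$. Let $V$ be the solution space, and let $U_W$ be its subspace of vectors supported on $T_W$.

Only the $rw$ equations at points of $W$ constrain such vectors. Hence

$$\dim U_W\ge\tau-rw=\frac{w(w-p)}{p^2(p-1)}\ge\frac{w^2}{p^3}\ge np^{-16}. \tag{6}$$

We claim that some choice of the coefficients has the following property.

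> **(P)** For every type $W$, each $v\in V\setminus U_W$ has at least $(1-5/p)\tau$ nonzero coordinates outside $T_W$.

Put $\tau_0=r^2(p-2)^2$, which is at least $(1-5/p)\tau$. Fix $W$ and a nonempty set $E$ of lines outside $T_W$, with $|E|<\tau_0$. Let $S$ be the set of points outside $W$ that lie on these lines.

Each line of $E$ has at least $p-1$ points in $S$, and two points determine a line. Thus $|S|^2\ge(p-1)(p-2)|E|$, and

$$r|S|\ge\sqrt{\tau_0|E|}>|E|.$$

The equations at points of $S$ involve no line of $T_W$. There are at most $q^{|E|}$ assignments to the lines outside $T_W$ with support exactly $E$. Each satisfies these equations with probability $q^{-r|S|}\le q^{-|E|-1}$. A union bound over $W$ and $E$ shows that (P) fails with probability at most $p^{7m}2^n/q<1$. Fix coefficients for which it holds.

*The partitions.* Each type partitions $V$ into the cosets of $U_W$.

Every nonzero $v\in V$ has a nonzero coordinate outside $T_W$ for some type $W$. By (P), it has at least $(1-5/p)\tau>\tau/p^2$ nonzero coordinates. Together with (5), this gives $U_W\cap U_{W'}=\{0\}$ for $W\ne W'$, which proves property 1.

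Given a large $K$, choose the largest $m$ with $q^n=2^{2n^2}\le K$. Increasing $m$ by one multiplies $n$ by at most $p^3$. Therefore

$$|V|\le K\le(q^n)^{p^6},\qquad\log_2K\le2p^{4m+2}.$$

At least $p^{7(m-7)}/n\ge p^{5m-48}\ge\log_2K$ types have the same value of $\dim U_W$. Keep only these. By (6), their classes have a common size $f\ge K^a$, with $a=p^{-22}$.

*The embedding.* Take orthonormal vectors $e_{\ell,y}$ indexed by lines $\ell$ and symbols $y\in\mathbb F_q$. Represent $v\in V$ and the class $C=v+U_W$ by

$$\tau^{-1/2}\sum_\ell e_{\ell,v_\ell}\qquad\text{and}\qquad x_C=\tau^{-1/2}\sum_{\ell\notin T_W}e_{\ell,v_\ell}.$$

The second vector does not depend on the representative $v$. The squared distance from $v'\in V$ to $x_C$ is

$$1+\frac2\tau\,\#\{\ell\notin T_W:v'_\ell\ne v_\ell\}.$$

Applying (P) to $v'-v$ proves property 2.

By (P) again, distinct classes of one type have squared distance at least $2(1-5/p)$. By (5), classes of different types have squared distance at least $|T_W\triangle T_{W'}|/\tau\ge2(1-p^{-2})$. This proves property 3. ∎

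## APPENDIX E
## PROOF OF THEOREM V.3

Uniform requests among $2K$ mutually distant catalog objects give $R_{\rm miss}\ge1/2$. This handles bounded $K$, so assume $K$ is large.

*The instance.* Apply Lemma V.2 with $c^2<3-2\zeta$, or with $c^2<2-2\zeta$ in the internal case. Take enough far-apart copies of the construction that each partition of their union $Y$ has $N$ classes, with $30K\le N\le31K$. Then $|Y|=Nf$. Put

$$\alpha=\frac kN,\qquad t=1+\Big\lfloor\frac{\ln(f/4)}{\ln(2/\alpha)}\Big\rfloor.$$

We have $t\le\log_2K$, $t=\Omega_c(\Psi(k,K))$, and

$$f\alpha^{t-1}\ge2^{t+1}. \tag{7}$$

Keep $t$ partitions, and let $\pi_s(y)$ be the class of $y$ in partition $s$. The catalog is $Y$, together with the points $x_C$ in the internal case. Each catalog object is within distance $c$ of at most one point $x_C$ of each partition.

Draw $y_1,\dots,y_k$ independently and uniformly from $Y$. Let $\sigma_1$ be the identity, and let $\sigma_2,\dots,\sigma_t$ be independent uniform permutations of $\{1,\dots,k\}$. A *block* $X$ has $t$ rounds of $k$ requests. Request $j$ of round $s$ is the point of the class

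$$X_{s,j}=\pi_s(y_{\sigma_s(j)}).$$

An offline cache serves the whole block with at most $k$ insertions.

*Entropy of a block.* Let $D_i$ be the number of tuples $(y,j_2,\dots,j_t)$ such that $\pi_1(y)=X_{1,i}$ and $\pi_s(y)=X_{s,j_s}$ for all $s\ge2$. Given $X$, the objects and the permutations are determined by one such tuple for each $i$. By Jensen's inequality and symmetry, their conditional entropy is at most $k\ln\mathbb ED_1$. Since they determine $X$,

$$H(X)\ge k\ln(Nf)+(t-1)\ln k!-k\ln\mathbb ED_1. \tag{8}$$

With $i_1=1$, we have

$$\mathbb ED_1=\sum_{y\in Y}\ \sum_{i_2,\dots,i_t}\Pr\big[\pi_s(y_{i_s})=\pi_s(y)\text{ for all }s\big].$$

Group the terms by the partition of $\{1,\dots,t\}$ recording which indices $i_s$ are equal. Suppose it has $u$ parts of size at least two and $v$ singletons. At most $k^{u+v-1}$ index tuples produce it. By property 1, a part of size at least two forces the corresponding object to equal $y$. The probability is therefore $(Nf)^{-u}N^{-v}$, and this partition contributes at most

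$$\frac f\alpha\Big(\frac\alpha f\Big)^u\alpha^v.$$

The partition into singletons contributes at most $f\alpha^{t-1}$. For each $u\ge1$ there are at most $2^{tu}$ partitions. Using (7) twice,

$$\mathbb ED_1\le f\alpha^{t-1}+\frac f\alpha\sum_{u\ge1}\Big(\frac{2^t\alpha}f\Big)^u\le f\alpha^{t-1}+2^{t+1}\le2f\alpha^{t-1}.$$

Substituting in (8), and using $\ln k!\ge k\ln k-k$, we obtain

$$H(X)\ge tk(\ln N-1). \tag{9}$$

*Misses in a block.* Condition on the policy's random bits and on all earlier blocks, which are independent of $X$. Before each request, the cache is determined by the preceding requests. It can serve at most $K$ of the $N$ possible values.

Let $p_j$ be the probability that it can serve the $j$-th request of the block. The entropy of that request, given the preceding ones, is at most

$$\ln2+p_j\ln K+(1-p_j)\ln N.$$

The chain rule and (9) give

$$\sum_jp_j\le tk\,\frac{1+\ln2}{\ln30}<\frac{tk}2.$$

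Each block thus causes at least $tk/2$ misses in expectation. Repeating independent blocks proves $R_{\rm miss}\ge t/2$. This argument allows the cache to change after every request.

*Charging insertions.* Now let $K$ be arbitrary and $k$ large. Build the instance above for $K'=2k\lceil\log_2k\rceil$ slots. Then $t=\Omega_c(\log k/\log\log k)$ and $tk\le K'$. Take $2K$ far-apart copies of this instance, and play each block in an independent uniform copy.

With probability at least $1/2$, the cache holds no object of that copy when the block begins. On this event, consider an auxiliary cache that retains the first $K'$ objects of that copy inserted during the block. It has at least $tk/2$ misses in expectation.

If the real policy makes at least $K'$ insertions in the block, it pays at least $tk$. Otherwise it misses whenever the auxiliary cache does. In both cases its cost is at least the number of auxiliary misses. Its expected cost per block is therefore at least $tk/4$, while the offline cost is at most $k$. Hence $R_{\rm tot}\ge t/4$. ∎
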